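\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cX}{{\cal X}}
\newcommand{\1}{{\bf 1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{The exact minimax residual for aggregation of classifiers under a margin assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}\noindent
The optimal residual for aggregating $M$ classifiers from $n$ observations under the margin assumption is known up to multiplicative constants. We determine its exact asymptotic value. This value solves an explicit optimization problem in two variables. It is an upper bound for all $n$ and $M$, and it is a lower bound up to a factor $1-O(\sqrt{\log\log M/\log M})$, uniformly in the sample size, the margin condition and the approximation error. It is attained asymptotically by a single $\{-1,1\}$-valued classifier which knows neither the margin nor the approximation error. For a fixed positive approximation error we also compute the exact constant of exponential weights and of empirical risk minimization. They are asymptotically optimal among convex aggregates, but no convex aggregate is asymptotically minimax.
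\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a random pair with law $\pi$ on $\cX\times\{-1,1\}$, and let $(X_i,Y_i)_{i\le n}$ be independent copies of it. Write $P^X$ for the law of $X$, $\eta(x)=\mathbb{P}(Y=1|X=x)$ and $S=2\eta(X)-1$. A {\it prediction rule} is a measurable map $f:\cX\to\{-1,1\}$. Its risk $R(f)=\mathbb{P}(Y\ne f(X))$ is smallest for the {\it Bayes rule} $f^*=\sign(2\eta-1)$, where $\sign(0)=-1$. The {\it hinge risk} of a real valued function is $A(g)=\E(1-Yg(X))_+$. We put $R^*=R(f^*)$, $A^*=A(f^*)$ and $\cE(g)=A(g)-A^*$. Composition with $\clip(y)=\max(-1,\min(y,1))$ never increases the hinge risk. For $g$ with values in $[-1,1]$,
$$A(g)=1-\E[Sg(X)],\qquad \cE(g)=\E\big[|S|\,|g(X)-f^*(X)|\big],$$
and $A=2R$ on prediction rules.

Given a dictionary $\cF=\{f_1,\dots,f_M\}$ of functions with values in $[-1,1]$, the aim of aggregation is to build from the sample a function $\hat f$ with small expected {\it regret}. The regret and the {\it approximation error} are
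$$\rho(\hat f)=A(\hat f)-\min_{f\in\cF}A(f),\qquad \Delta_\pi=\min_{f\in\cF}A(f)-A^*.$$
By linearity, the minimum over $\cF$ is also the minimum over its convex hull.

Tsybakov's assumption MA($\kappa$), $\kappa\ge1$, requires that $\E|f(X)-f^*(X)|\le c_0(R(f)-R^*)^{1/\kappa}$ for all prediction rules $f$ (cf. \cite{tsy}). Under it, Lecu\'e (\cite{lec06}, Theorem 1, proved in \cite{lec07}) showed that the aggregate with exponential weights (AEW), whose weights are proportional to $\exp(\sum_iY_if_j(X_i))$, satisfies
\begin{equation}\label{lecue}
\E\rho(\hat f)\le C_0\left(\sqrt{\frac{\Delta_\pi^{1/\kappa}\log M}{n}}+\Big(\frac{\log M}{n}\Big)^{\frac{\kappa}{2\kappa-1}}\right),
\end{equation}
and he gave a lower bound of the same form with another constant. Empirical risk minimization (ERM) also satisfies (\ref{lecue}). The value of $C_0$ in \cite{lec07} exceeds $10^4$ times the margin constant. The lower bound does not specify the approximation error at which it holds. So these results give the order of the minimax regret, but neither its value nor whether AEW and ERM attain it. The optimality results for VC classes in \cite{mn,bz,hwx,mqz}, and for AEW with strongly convex losses in \cite{hrw}, are also statements about rates.

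The closest results with sharp constants come from the prediction of individual sequences with absolute loss, by Vovk \cite{vovk} and Cesa-Bianchi et al. \cite{cb}. They transfer to i.i.d. data by progressive averaging (cf. Audibert \cite{aud}). They do not use the margin, and they give the leading term of our upper bound in the two extreme cases of arbitrary noise and of deterministic labels. We treat the whole range between these cases.

Call $\psi:[0,1]\to[0,1]$ a {\it margin function} if it is convex, nondecreasing and $1$-Lipschitz, with $\psi(0)=0$. Its right derivative is denoted by $\psi'$.

\smallskip\noindent{\bf (MA($\psi$)) Margin assumption.} {\it For every measurable $B\subset\cX$,
$$\E\big[|S|\1_B(X)\big]\ge\psi(P^X(B)).$$}
Every $\pi$ satisfies this assumption when $\psi$ is the integrated quantile function of $|S|$. Taking $B=\{f\ne f^*\}$ shows that MA($\kappa$) means $\E[|S|\1_B]\ge hP^X(B)^\kappa$ for all $B$, with $h=(2/c_0)^\kappa$. This forces $h\le\E|S|\le1$, and hence $\E[|S|\1_B]\ge h-P^X(B^c)$. Thus MA($\kappa$) is equivalent to MA($\psi_\kappa$), where
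$$\psi_\kappa(m)=\max(hm^\kappa,\ m-1+h).$$
This is a margin function, because $\psi_\kappa(m)-m$ is convex and smallest at $m=1$. It equals $hm^\kappa$ on $[0,1-h]$, and on all of $[0,1]$ if $\kappa=1$.

Our results, which like (\ref{lecue}) are in expectation, are the following.
\begin{enumerate}
\item For every margin function and every bound on the approximation error, we find the minimax regret up to a factor which tends to $1$ as $M\to\infty$ and depends on nothing else.
\item For a fixed positive approximation error, we find the exact asymptotic regret of AEW, of ERM and of the best convex aggregate. It is strictly larger than the minimax regret.
\item We construct a $\{-1,1\}$-valued classifier which attains the exact residual for all margin functions and approximation errors at once.
\end{enumerate}
Section \ref{sec:oracle} contains the oracle inequality and the lower bounds. Section \ref{sec:adapt} deals with adaptation. All proofs are in Section \ref{sec:proofs}.

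\section{Oracle Inequality}\label{sec:oracle}

Throughout, $r_n=(\log M)/(n+1)$. For $0\le a\le1$, let
\begin{equation}\label{J}
J(a)=\frac{1+a}2\log(1+a)+\frac{1-a}2\log(1-a)=\sum_{k\ge1}\frac{a^{2k}}{2k(2k-1)}.
\end{equation}
This is the capacity of the binary symmetric channel with correlation $a$. The series shows that $J(a)/a$ is increasing and that $a^2/2\le J(a)\le a^2\log2$.

Our aggregate has two parameters, $0<a<1$ and $a\le t\le\infty$. Set
$$\lambda=\artanh a,\qquad \nu=\log\cosh\lambda,\qquad\theta=\lambda-\nu/t.$$
Since $\lambda a-\nu=J(a)$, we have $\theta\ge J(a)/a>0$. For $i=0,\dots,n$, let $(p_{i,j})_{j\le M}$ be the probability vector proportional to $\exp(\lambda\sum_{k\le i}Y_kf_j(X_k))$, and define
\begin{equation}\label{agg}
w_i^{(a)}=\artanh\Big(a\sum_{j=1}^Mp_{i,j}f_j\Big),\qquad
\hat g_{a,t}=\frac1{n+1}\sum_{i=0}^n\clip\big(w_i^{(a)}/\theta\big).
\end{equation}
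The weighted vote is amplified and then clipped, so $\hat g_{a,t}$ generally lies outside the convex hull of $\cF$. For $t=1$ this is an averaged forecaster of the type studied in \cite{vovk,cb}. Clipped votes also appear in \cite{bf}. The additional parameter $t$ matches the amplification to the margin, as the next inequality shows.

\begin{proposition}\label{prop}
For every $\pi$, every $0<a<1$ and every $a\le t\le\infty$,
$$\theta\,\E\rho(\hat g_{a,t})\le r_n+\nu\Big(\frac{\Delta_\pi}t+\E\Big(1-\frac{|S|}t\Big)_+\Big).$$
\end{proposition}

For $\Delta\ge0$, the minimax regret is
$$\cR_{n,M}(\psi,\Delta)=\sup_{\cF}\ \inf_{\hat f}\ \sup\big\{\E\rho(\hat f):\ \pi\mbox{ satisfies MA}(\psi),\ \Delta_\pi\le\Delta\big\},$$
where $\hat f$ ranges over all real valued procedures. In lower bounds we assume that $\cX$ is an uncountable standard Borel space, such as $[0,1]^d$. Upper bounds hold on any measurable space. For $r>0$, define
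\begin{equation}\label{Gamma}
\Gamma_\psi(\Delta,r)=\max\big\{ma:\ m,a\in[0,1],\ \ mJ(a)\le r,\ \ \psi(m)\le\Delta+ma\big\}.
\end{equation}
Here $m$ is the mass of a region where the best element of $\cF$ has correlation $a$ with the label. The first constraint says that this element cannot be identified from the sample. The second says that such a region is compatible with the margin and with the approximation error.

\begin{theorem}[{\bf Exact residual}]\label{main}
Let $\psi$ be a margin function, $\Delta\ge0$, $n\ge1$ and $M\ge2$. For every $0<\beta<1/2$,
$$(1-2\beta)(1-M^{-\beta^2})\,\Gamma_\psi(\Delta,r_n)\le\cR_{n,M}(\psi,\Delta)\le\Gamma_\psi(\Delta,r_n).$$
In particular, for $M\ge16$,
$$1-3\sqrt{\frac{\log\log M}{\log M}}\le\frac{\cR_{n,M}(\psi,\Delta)}{\Gamma_\psi(\Delta,r_n)}\le1.$$
The lower bound holds even if $\cF$ is required to consist of prediction rules.
\end{theorem}

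When $r_n<\log 2$, the upper bound is attained by (\ref{agg}), or by its limit as $a\uparrow1$, with parameters that depend only on $(\psi,\Delta,r_n)$. Under Tsybakov's assumption the residual takes the following form.

\begin{corollary}\label{cor}
Let $\gamma_*$ be the positive solution of $\gamma^2=c_0r(\Delta+\gamma)^{1/\kappa}$.
\begin{enumerate}
\item For all $\kappa\ge1$, $\Delta\ge0$ and $r>0$,
$$\Gamma_{\psi_\kappa}(\Delta,r)\le\gamma_*\le\sqrt{c_0\Delta^{1/\kappa}r}+(c_0r)^{\frac\kappa{2\kappa-1}}.$$
\item If $\kappa>1$ and $h<1$ are fixed, then $\Gamma_{\psi_\kappa}(\Delta,r)/\gamma_*\to1$ as $r\to0$, uniformly in $0\le\Delta\le h(1-h)^\kappa/2$.
\item If $\kappa=1$ and $r\le J(h)$, then $\Gamma_{\psi_1}(0,r)=hr/J(h)$.
\end{enumerate}
\end{corollary}

So, in the setting of item 2, the best constants in the two terms of (\ref{lecue}) are $\sqrt{c_0}$ and $c_0^{\kappa/(2\kappa-1)}$, and $\gamma_*$ describes the transition between the two regimes. Item 3 concerns Massart's condition $|S|\ge h$ with $f^*\in\cF$. It gives $\E|\hat f-f^*|/2\le r_n/(2J(h))$. The mistake bound of \cite{bps} gives $r_n/(1-\sqrt{1-h^2})$, which is twice as large in the limit $h\to0$.

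We now return to AEW. A {\it convex aggregate} is a procedure with values in the convex hull of $\cF$. Let $\cR^{\rm conv}_{n,M}(\psi,\Delta)$ be the minimax regret with the infimum restricted to such procedures. Let $\cR^{\rm AEW}_{n,M}(\psi,\Delta)$ and $\cR^{\rm ERM}_{n,M}(\psi,\Delta)$ be the corresponding worst-case regrets of AEW and ERM. Put
$$V_\psi(\Delta)=\sup\Big\{\int_0^1b(2-b):\ b:[0,1]\to[0,1]\mbox{ measurable},\ \int_0^1b\,\psi'\le\Delta\Big\}.$$

\begin{theorem}[{\bf Convex aggregates}]\label{convex}
Fix $\psi$ and $0<\Delta<\psi(1)$. If $M\to\infty$ and $(\log M)/n\to0$, then
$$\cR_{n,M}\sim\sqrt{\frac{2\psi^{-1}(\Delta)\log M}n},\qquad
\cR^{\rm conv}_{n,M}\sim\cR^{\rm AEW}_{n,M}\sim\cR^{\rm ERM}_{n,M}\sim\sqrt{\frac{2V_\psi(\Delta)\log M}n}.$$
The ratio $V_\psi(\Delta)/\psi^{-1}(\Delta)$ is always greater than $1$. For $\psi=\psi_1$ it equals $2-\Delta/h$. For $\psi=\psi_\kappa$ with $\kappa>1$, $h<1$ and $\Delta$ small enough, it equals
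$$2\Big(\frac{\kappa-1}{2\kappa-1}\Big)^{1-1/\kappa}.$$
\end{theorem}

Whatever its weights, a convex aggregate therefore needs a sample larger by at least this ratio to match the worst-case regret of (\ref{agg}).

\section{Adaptivity to the Margin and to the Approximation Error}\label{sec:adapt}

The AEW needs no tuning, whereas the best parameters in (\ref{agg}) depend on $\psi$ and $\Delta$. Validation over a fixed geometric grid would add a multiple of $\log\log n$ to $\log M$, and uniformity in $n$ would be lost. We avoid this in two ways. A pilot sample localizes $a$ within a factor polynomial in $M$. The parameter $t$ is replaced by a threshold, so that the candidates form a few totally ordered families. A last threshold, chosen by validation as in \cite{zou}, produces a prediction rule.

Let $\epsilon=\epsilon_M=(\log\log M/\log M)^{1/3}$. We suppose that $M\ge M_0$, a large absolute constant. A smaller dictionary is first padded to size $M_0$ by repeating an element. Put
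$$l=\lfloor\epsilon n\rfloor,\qquad n_1=n-3l,\qquad r=\frac{\log M}{n_1+1}.$$
If $r\ge\log2$, let $\hat f^{adp}$ be the constant $Y_1$. Otherwise $l\ge1$, and we split the sample into a block $D^{(1)}$ of size $n_1$ and blocks $D^{(2)},D^{(3)},D^{(4)}$ of size $l$. We write $P_l$ and $A_l$ for the empirical measure and the empirical hinge risk on the block in use.

\begin{enumerate}
\item On $D^{(2)}$, let $\check f$ be the ERM over $\cF$. Set $\tau=M^3/l$, $Q=\tau/r$,
$$\hat d_k=P_l|f_k-\check f|+\tau,\qquad
\hat m=\max\Big\{\hat d_k:\ A_l(f_k)-A_l(\check f)\le2\sqrt{\tau\hat d_k}\Big\}.$$
Let $\Lambda$ be the set of $a\in(0,1)$ such that $J(a)$ is an integer power of $1+\epsilon$ lying in $[r/(8Q\hat m),\,604Qr/\hat m]$.
\item On $D^{(1)}$, compute the ERM $\bar f$ over $\cF$ and the functions
$$g_{a,u}=\frac1{n_1+1}\sum_{i=0}^{n_1}\sign\big(w_i^{(a)}-u\big),\qquad a\in\Lambda,\ u\in\mathbb{Q}.$$
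\item On $D^{(3)}$, let $\hat g$ minimize $A_l$ over $\cG=\{\check f,\bar f\}\cup\{g_{a,u}:a\in\Lambda,\,u\in\mathbb{Q}\}$.
\item On $D^{(4)}$, let $\hat f^{adp}$ minimize $A_l$ over $\{\sign(\hat g-u):u\in\mathbb{Q}\}$.
\end{enumerate}
Each empirical risk takes finitely many values, so the minima exist. Ties are broken by a fixed enumeration.

\begin{theorem}\label{adapt}
There is an absolute constant $C$ such that, for all $M\ge3$ and $n\ge1$, every dictionary $\cF$, every margin function $\psi$ and every $\pi$ satisfying MA($\psi$),
$$\E A(\hat f^{adp})\le\min_{f\in\cF}A(f)+(1+C\epsilon_M)\,\Gamma_\psi(\Delta_\pi,r_n).$$
In particular, if $\cF$ consists of prediction rules, then
$$\E R(\hat f^{adp})\le\min_{f\in\cF}R(f)+\frac{1+C\epsilon_M}2\,\Gamma_\psi\Big(2\min_{f\in\cF}(R(f)-R^*),\,r_n\Big).$$
\end{theorem}

By Theorem \ref{main}, both residuals are asymptotically exact, even in comparison with procedures that are told $\psi$ and a bound on the approximation error.

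\section{Proofs}\label{sec:proofs}

We denote by $f_o$ a minimizer of $A$ over $\cF$, and by $P$ integration with respect to $\pi$. For $g:\cX\to[-1,1]$, let $d(g)=P|g-f^*|/2$. The letter $C$ stands for absolute constants.

We use two elementary facts. First, $\psi(cm)\le c\psi(m)$ for $0<c\le1$. So if $(m,a)$ is admissible in (\ref{Gamma}) for $(\Delta,r)$, then $(cm,a)$ is admissible for $(\Delta,cr)$, and
\begin{equation}\label{scale}
\Gamma_\psi(\Delta,cr)\ge c\,\Gamma_\psi(\Delta,r).
\end{equation}
Second, let $b:\cX\to[0,1]$ be measurable, and let $b^\downarrow$ be the nonincreasing rearrangement of $b(X)$ on $[0,1]$. Applying MA($\psi$) to the level sets of $b$, and then Jensen's inequality, gives
\begin{equation}\label{layer}
\E[|S|b(X)]\ge\int_0^1\psi\big(P^X(b>z)\big)\,dz=\int_0^1b^\downarrow\psi'\ge\psi(Pb).
\end{equation}

\noindent{\bf Proof of Proposition \ref{prop}.}
Add an independent observation $(X_{n+1},Y_{n+1})$, and write $W_i=w_i^{(a)}(X_{i+1})\in[-\lambda,\lambda]$. By convexity, $e^{\lambda z}\le e^\nu(1+az)$ for $|z|\le1$. Hence
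\begin{align*}
\log\sum_jp_{i,j}e^{\lambda Y_{i+1}f_j(X_{i+1})}&\le\nu+\log(1+Y_{i+1}\tanh W_i)\\
&=\nu+Y_{i+1}W_i-\log\cosh W_i.
\end{align*}
The sum of the left sides over $i=0,\dots,n$ telescopes. It is at least $\lambda\sum_{k\le n+1}Y_kf_o(X_k)-\log M$. With $S_{i+1}=2\eta(X_{i+1})-1$, taking expectations gives
\begin{equation}\label{tele}
\lambda\E[Sf_o(X)]-r_n\le\nu+\frac1{n+1}\sum_{i=0}^n\E[S_{i+1}W_i-\log\cosh W_i].
\end{equation}

We claim that, for $|w|\le\lambda$ and $|s|\le1$,
\begin{equation}\label{point}
sw-\log\cosh w\le\theta s\clip(w/\theta)+\nu(|s|/t-1)_+.
\end{equation}
For $t=\infty$ we have $\theta=\lambda$, and this is clear. For finite $t$, let
$$y=|w-\theta\clip(w/\theta)|=(|w|-\theta)_+\le\nu/t.$$
Then $|s|y\le ty+\nu(|s|/t-1)_+$, so it is enough to show that $ty\le\log\cosh w$. This is trivial if $y=0$. If $y>0$, then
$$ty=\nu-t(\lambda-|w|)\le\nu-a(\lambda-|w|)\le\log\cosh w,$$
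because the convex function $\log\cosh$ lies above its tangent at $\lambda$. This proves (\ref{point}).

Insert (\ref{point}) in (\ref{tele}) and use $1+(z-1)_+=z+(1-z)_+$. We obtain
$$\lambda\E[Sf_o(X)]-r_n\le\theta\,\E[S\hat g_{a,t}(X)]+\frac\nu t\E|S|+\nu\,\E(1-|S|/t)_+.$$
The result follows, since $\lambda=\theta+\nu/t$ and $\E|S|-\E[Sf_o(X)]=\Delta_\pi$. \qed

\smallskip
The next lemma describes the solution of (\ref{Gamma}).

\begin{lemma}\label{opt}
Let $0<r<\log2$ and $\Gamma=\Gamma_\psi(\Delta,r)$. There is a maximizer $(m_*,a_*)$ in (\ref{Gamma}) such that $m_*J(a_*)=r$ and either $m_*=1$ or $\psi(m_*)=\Delta+\Gamma$. It satisfies
\begin{equation}\label{size}
r\le m_*,\qquad rm_*\le\Gamma^2\le2rm_*.
\end{equation}
Put $t_*=\infty$ if $m_*=1$, and $t_*=\psi'(m_*)$ otherwise. Then $t_*\ge a_*$. Under MA($\psi$), for every $g:\cX\to[-1,1]$,
\begin{gather}
\Delta/t_*+\E(1-|S|/t_*)_+\le m_*(1-a_*/t_*),\label{dual}\\
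d(g)\le m_*\Big(1+\frac{\cE(g)}{\Delta+\Gamma}\Big).\label{dist}
\end{gather}
\end{lemma}

\noindent{\bf Proof.}
On $[r/\log2,1]$, the function $G(m)=mJ^{-1}(r/m)$ is continuous. It is increasing because $J(a)/a$ is increasing. At the left endpoint, $G(m)=m\ge\psi(m)$. Let $m_*$ be the largest point of the interval with $\psi(m_*)\le\Delta+G(m_*)$, and let $a_*=J^{-1}(r/m_*)$.

Take any admissible $(m,a)$. If $m<r/\log2$, then $ma\le m\le G(m_*)$. Otherwise $ma\le G(m)$, so $m\le m_*$ and again $ma\le G(m_*)$. Thus $\Gamma=m_*a_*$. If $m_*<1$, continuity gives $\psi(m_*)=\Delta+\Gamma$. The bounds on $J$ give (\ref{size}).

The remaining claims are trivial if $m_*=1$, so let $m_*<1$. By convexity, $t_*\ge\psi(m_*)/m_*\ge a_*$. With $p=\mathbb{P}(|S|<t_*)$,
$$\E(t_*-|S|)_+\le t_*p-\psi(p)\le t_*m_*-\psi(m_*)=m_*(t_*-a_*)-\Delta,$$
which is (\ref{dual}). If $d(g)>m_*$, then (\ref{layer}) and convexity give $\cE(g)\ge\psi(d(g))\ge d(g)(\Delta+\Gamma)/m_*$. This proves (\ref{dist}). \qed

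\smallskip
Both lower bounds use the following moment inequality, in the manner of Arimoto's strong converse \cite{ari}.

\begin{lemma}\label{conv}
Let $0<\beta<1/2$. Let $\pi_1,\dots,\pi_M$ be absolutely continuous with respect to $\pi_0$, and suppose that for all $j$
$$\E_0(d\pi_j/d\pi_0)^{1+\beta}\le1+\beta(1+\beta)I,\quad\mbox{where } nI\le(1-2\beta)\log M.$$
Then the likelihood ratios $L_j=d\pi_j^{\otimes n}/d\pi_0^{\otimes n}$ satisfy $\E_0(\sum_jL_j^2)^{1/2}\le M^{1-\beta^2}$.
\end{lemma}

\noindent{\bf Proof.}
The $\ell_2$ norm is at most the $\ell_{1+\beta}$ norm. By Jensen's inequality, the expectation is therefore at most
$$\Big(\sum_j\E_0L_j^{1+\beta}\Big)^{1/(1+\beta)}\le M^{1/(1+\beta)}e^{n\beta I}.$$
It remains to use $1/(1+\beta)\le1-\beta+\beta^2$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{main}.}
Write $\Gamma=\Gamma_\psi(\Delta,r_n)$.

{\it Upper bound.} If $r_n\ge\log2$, then $\Gamma=1$, and the zero function has regret at most $1$. Otherwise apply Lemma \ref{opt} with $r=r_n$. Take $t=t_*$ and $0<a\le a_*$ with $a<1$. Proposition \ref{prop}, inequality (\ref{dual}) and the identity $J(a)+\nu=\lambda a$ give
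$$\theta\,\E\rho(\hat g_{a,t_*})\le m_*J(a_*)+\nu m_*(1-a/t_*)=m_*\big(J(a_*)-J(a)\big)+m_*a\theta.$$
Since $\theta\ge J(a)/a$, it follows that
\begin{equation}\label{robust}
\E\rho(\hat g_{a,t_*})\le m_*a\,\frac{J(a_*)}{J(a)}\le\Gamma\,\frac{J(a_*)}{J(a)}.
\end{equation}
If $a_*<1$, take $a=a_*$. If $a_*=1$, then $t_*=1$ and $\theta=\log(1+a)$. As $a\uparrow1$, the weights converge and each $w_i^{(a)}(x)$ converges in $[-\infty,\infty]$. So $\hat g_{a,1}$ has a pointwise limit, whose expected regret is at most $\Gamma$ by dominated convergence.

{\it Lower bound.} We may assume that $\hat f$ takes values in $[-1,1]$. Take a maximizer in (\ref{Gamma}) and multiply its first coordinate by $1-2\beta$. This gives $m,a>0$ with
$$ma=(1-2\beta)\Gamma,\qquad nmJ(a)\le(1-2\beta)\log M,\qquad\psi(m)\le\Delta+ma.$$
Put $s=\max(a,\psi(m)/m)\le1$. We shall make labels with margin $s$ look like labels with margin $a$, by hiding signs in a large input space. Such a device is used for deterministic labels in \cite{bu}.

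Identify a finite subset of $\cX$ with $\{x_0\}\cup(\{-1,1\}^M\times\{1,\dots,N\})$. Let $P^X$ give mass $1-m$ to $x_0$ and spread mass $m$ uniformly over the points $(z,k)$. Set $f_j(z,k)=z_j$, and $f_j=1$ elsewhere. Let $\Omega_N$ be the set of $\omega\in\{-1,1\}^N$ with exactly $\lceil N(1+a/s)/2\rceil$ positive entries. The mean of the entries of such an $\omega$ is at least $a/s$. Define $\pi_{j,\omega}$ by
$$\eta(x_0)=1,\qquad 2\eta(z,k)-1=sz_j\omega_k.$$

Suppose that a set $B$ has mass $u_1\le m$ outside $x_0$ and mass $u_2$ at $x_0$. Since $\psi$ is convex and $1$-Lipschitz,
$$\E[|S|\1_B]=su_1+u_2\ge\psi(u_1)+u_2\ge\psi(u_1+u_2).$$
So $\pi_{j,\omega}$ satisfies MA($\psi$). Moreover, under $\pi_{j,\omega}$,
\begin{equation}\label{planted}
\cE(f_j)\le m(s-a)=(\psi(m)-ma)_+\le\Delta,\qquad P[Yf_j]\ge1-m+ma.
\end{equation}

Let $\pi_j$ and $\pi_0$ be defined in the same way, but with $2\eta(z,k)-1$ equal to $az_j$ and to $0$ respectively. Draw $\omega$ uniformly from $\Omega_N$, and then draw $n+1$ observations from $\pi_{j,\omega}$. As $N\to\infty$, the observed indices $k$ are distinct with probability tending to one. The law of the corresponding $\omega_k$ tends to that of independent signs with mean $a/s$. Hence the total variation distance between the law of the observations and $\pi_j^{\otimes(n+1)}$ tends to zero. Uniformly in $\hat f$, the average of $\E[Y_{n+1}\hat f(X_{n+1})]$ over $j$ and $\omega$ is therefore at most
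\begin{equation}\label{gain}
1-m+\frac{ma}M\,\E_0\Big|\sum_jL_jZ_j\Big|+o(1)\le1-m+\frac{ma}M\,\E_0\Big(\sum_jL_j^2\Big)^{1/2}+o(1).
\end{equation}
Here $Z$ is uniform on $\{-1,1\}^M$ and independent of the first $n$ observations.

For $k\ge1$ we have $0\le\binom{1+\beta}{2k}\le\frac{\beta(1+\beta)}{2k(2k-1)}$. By (\ref{J}),
$$\E_0(d\pi_j/d\pi_0)^{1+\beta}=1+m\sum_{k\ge1}\binom{1+\beta}{2k}a^{2k}\le1+\beta(1+\beta)mJ(a).$$
Lemma \ref{conv} now bounds (\ref{gain}) by $1-m+maM^{-\beta^2}+o(1)$. Compare this with (\ref{planted}) and let $N\to\infty$ to obtain $\cR_{n,M}\ge ma(1-M^{-\beta^2})$.

For the bound on the ratio, take $\beta^2=\log\log M/(2\log M)<1/4$. Then $M^{-\beta^2}=(\log M)^{-1/2}$, and $\log\log M\ge1$ for $M\ge16$. \qed

\medskip\noindent{\bf Proof of Corollary \ref{cor}.}
Let $H(\gamma)=\gamma^2/(\Delta+\gamma)^{1/\kappa}$. The function $H(\gamma)/\gamma$ is nondecreasing, and $H(\gamma_*)=c_0r$. An admissible pair satisfies $hm^\kappa\le\Delta+ma$, so
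$$(ma)^2\le2rm\le c_0r(\Delta+ma)^{1/\kappa}.$$
Thus $\Gamma\le\gamma_*$. Let $p=(c_0\Delta^{1/\kappa}r)^{1/2}$ and $q=(c_0r)^{\kappa/(2\kappa-1)}$. Then $\gamma_*\ge q$, and
$$\gamma_*^2\le p^2+q^{2-1/\kappa}\gamma_*^{1/\kappa}\le p^2+q\gamma_*.$$
This gives $\gamma_*\le p+q$.

In item 2, for small $r$ we have $\psi_\kappa(m_*)\le\Delta+\sqrt{2r}<\psi_\kappa(1-h)$. Hence $m_*<1-h$ and $hm_*^\kappa=\Delta+\Gamma$. It follows that $a_*\le m_*^{\kappa-1}$, and so
$$a_*^{2\kappa-1}\le(m_*a_*^2)^{\kappa-1}\le(2r)^{\kappa-1}\to0.$$
Also $H(\Gamma)=c_0m_*a_*^2/2$. Therefore $\Gamma/\gamma_*\ge H(\Gamma)/H(\gamma_*)=a_*^2/(2J(a_*))$, which tends to $1$ uniformly.

In item 3, an admissible pair with $m>0$ has $a\ge h$. So $ma\le ra/J(a)\le rh/J(h)$, with equality at $(m,a)=(r/J(h),h)$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{convex}.}
Put $r=(\log M)/n$, $m_0=\psi^{-1}(\Delta)\in(0,1)$ and $V=V_\psi(\Delta)$. In Lemma \ref{opt}, $\Gamma\le\sqrt{2r}\to0$. Hence $m_*<1$ eventually, $m_*\to m_0$ and $a_*\to0$. Thus $\Gamma\sim\sqrt{2m_0r}$, and Theorem \ref{main} gives the first equivalence.

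{\it Upper bound for AEW and ERM.} Both procedures are convex aggregates $\tilde f$ whose empirical hinge risk satisfies $A_n(\tilde f)\le\min_jA_n(f_j)+r$. For AEW this is Proposition 1 of \cite{lec06}. Consequently, for any fixed function $\bar g:\cX\to[-1,1]$,
\begin{equation}\label{centre}
\E\rho(\tilde f)\le r+\E(P_n-P)[Y(\tilde f-\bar g)].
\end{equation}
We choose $\bar g$ so as to make the variances small.

The function $V_\psi$ is concave and nondecreasing on $[0,\infty)$. Let $\mu\ge0$ be a supergradient at $\Delta$. Applying (\ref{layer}) to $b=1-|g|\le|g-f^*|$ shows that every $g:\cX\to[-1,1]$ satisfies
$$1-Pg^2\le V_\psi(\cE(g))\le V+\mu(\cE(g)-\Delta).$$
Let $p$ maximize $\sum_jp_j(Pf_j^2-\mu\cE(f_j))-P(\sum_jp_jf_j)^2$ over probability vectors, and put $\bar g=\sum_jp_jf_j$. The first order conditions give, for each $j$,
$$P(f_j-\bar g)^2-\mu\cE(f_j)\le\sum_kp_kPf_k^2-P\bar g^2-\mu\cE(\bar g)\le V-\mu\Delta.$$
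Since $\Delta_\pi\le\Delta$, we get $P(f_j-\bar g)^2\le V+\mu\rho(f_j)$.

For $\lambda>0$, set
$$T_j=(P_n-P)[Y(f_j-\bar g)]-\tfrac\lambda2e^{2\lambda}\big(V+\mu\rho(f_j)\big).$$
The inequality $e^y\le1+y+e^{2\lambda}y^2/2$, valid for $y\le2\lambda$, gives $\E e^{\lambda nT_j}\le1$. Hence $\E\max_jT_j\le r/\lambda$. Average the $T_j$ with the weights of $\tilde f$ and use (\ref{centre}):
$$\E\rho(\tilde f)\le r+r/\lambda+\tfrac\lambda2e^{2\lambda}\big(V+\mu\E\rho(\tilde f)\big).$$
With $\lambda=\sqrt{2r/V}$, this yields $\E\rho(\tilde f)\le(1+o(1))\sqrt{2Vr}$, uniformly in $\cF$ and $\pi$.

{\it Lower bound for convex aggregates.} Fix $0<\beta<1/3$ and $b:[0,1]\to[0,1]$ with $\int b\psi'<\Delta$ and $V_b=\int b(2-b)>0$. Put $v=1-b$ and $\lambda^2=2(1-3\beta)r/V_b$. We may suppose that $\lambda\le1/4$.

Identify $\cX$ with $[0,1]\times\{-1,1\}^M$, and let $f_j(u,z)=z_j$. Under $\pi_0$, the variable $U$ is uniform. Given $U=u$, the signs $Z_1,\dots,Z_M,Y$ are independent, each $Z_j$ has mean $v(u)$, and $Y$ has mean $s_0(u)=\min(1,\psi'(u)+4\lambda)$. Let
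$$d\pi_j/d\pi_0=1+\lambda y(z_j-v(u)).$$
Under $\pi_j$, the variable $U$ is still uniform, and $S=(s_0+\delta)/(1+s_0\delta)$ with $\delta=\lambda(Z_j-v(U))$. We have $|S-s_0|\le4\lambda$, and $S=1$ wherever $s_0=1$. Thus $S\ge\psi'(U)\ge0$. Since $\psi'$ is nondecreasing, MA($\psi$) holds. Direct integration under $\pi_j$ gives
$$\E S=\int s_0,\qquad P[Yf_k]=\int s_0v+\lambda V_b\1_{\{k=j\}}.$$
So $\cE(f_j)\le\int s_0b\le\int b\psi'+4\lambda$, which is at most $\Delta$ for small $r$. The regret of a convex aggregate $\sum_k\hat p_kf_k$ equals $\lambda V_b(1-\hat p_j)$.

By Taylor's formula, $\E_0(d\pi_j/d\pi_0)^{1+\beta}\le1+\beta(1+\beta)I$ with $I=\lambda^2V_b/(2-4\lambda)$. For small $r$ we have $nI\le(1-2\beta)\log M$, and Lemma \ref{conv} gives
$$\frac1M\sum_j\E_j\hat p_j\le\frac1M\E_0\max_jL_j\le M^{-\beta^2}.$$
Hence $\cR^{\rm conv}_{n,M}\ge(1-M^{-\beta^2})\sqrt{2(1-3\beta)V_br}$. After passing to the limit, let $\beta\to0$ and $V_b\to V$. The latter is possible because any admissible $b$ can be multiplied by a constant slightly below $1$.

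{\it The ratio.} Let $b=1-\delta$ on $[0,m_0]$ and $b=\delta\Delta$ on $(m_0,1]$. This function is admissible, and
$$\int b(2-b)=m_0+2(1-m_0)\Delta\delta+O(\delta^2).$$
So $V>m_0$. For $\psi_1(m)=hm$, Jensen's inequality shows that $b\equiv\Delta/h$ is optimal, which gives the ratio $2-\Delta/h$.

For $\kappa>1$ and $0<m<1-h$, the function $b(u)=(1-(u/m)^{\kappa-1})_+$ maximizes $b(2-b)-2b\psi_\kappa'(u)/\psi_\kappa'(m)$ at each $u$. It is therefore optimal for $\Delta=\int b\psi_\kappa'$, and
$$\Delta=hm^\kappa\frac{\kappa-1}{2\kappa-1},\qquad V=2m\frac{\kappa-1}{2\kappa-1}.$$
Dividing $V$ by $m_0=(\Delta/h)^{1/\kappa}$ completes the proof. \qed

\medskip
For Theorem \ref{adapt} we need a bound on the cost of validation. A {\it chain} is a family of functions which is totally ordered pointwise.

\begin{lemma}\label{chain}
Assume MA($\psi$), and use the notation of Lemma \ref{opt} with $\Delta=\Delta_\pi$. Let $\cG$ be a countable family of functions with values in $[-1,1]$ which is a union of at most $K$ chains. The family may be random. Let $\hat g$ minimize over $\cG$ the empirical hinge risk of $l$ observations independent of $\cG$. If $\E\inf_{g\in\cG}\rho(g)\le z\Gamma$ with $z\ge0$, then for $0<\delta\le1/8$,
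$$\E\rho(\hat g)\le\frac\Gamma{1-4\delta}\Big(z+8\delta+\frac{16\log(eK)}{\delta lr}\Big).$$
\end{lemma}

\noindent{\bf Proof.}
We first condition on $\cG$, and use symmetrization with an offset (cf. \cite{lrs,zh}). Attach to each observation an independent variable $U_i$, uniform on $[-1,1]$. Let $\cal B$ be a countable family of subsets of $\cX\times[-1,1]$ which is a union of at most $K$ nested families, and let $0<\xi\le1$. We have
$$(P_l-P)[Y\1_B]-2\xi P(B)=(P_l-P)[(Y+\xi)\1_B]-\xi(P_l+P)(B).$$
Introduce a ghost sample and independent random signs $\sigma_i$. The expected supremum of this expression over $\cal B$ is then at most
$$\frac2l\,\E\sup_{B\in{\cal B}}\sum_{i=1}^l\zeta_i\1_B(X_i,U_i),\qquad\zeta_i=\sigma_i(Y_i+\xi)-\xi.$$
Since $|Y_i+\xi|\le2$, we have $\E_\sigma e^{\xi\zeta_i/2}\le1$. Given the observations, the sums over a nested family are partial sums of the $\zeta_i$ in a fixed order. By the maximal inequality for nonnegative supermartingales, the supremum exceeds $2y/\xi$ with probability at most $Ke^{-y}$. Integration over $y>0$ gives
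\begin{equation}\label{offset}
\E\sup_{B\in{\cal B}}\big\{(P_l-P)[Y\1_B]-2\xi P(B)\big\}\le\frac{4\log(eK)}{\xi l}.
\end{equation}
The same holds with $-Y$ in place of $Y$.

For $g\in\cG$, put
$$B_g^+=\{(x,u):f^*(x)=-1,\,u<g(x)\},\quad B_g^-=\{(x,u):f^*(x)=1,\,u>g(x)\}.$$
Each of these two families is nested along a chain. Also $g-f^*=2\E_U[\1_{B_g^+}-\1_{B_g^-}]$ and $d(g)=P(B_g^+)+P(B_g^-)$. Jensen's inequality and (\ref{offset}) give
$$\E\sup_{g\in\cG}\big\{(P_l-P)[Y(g-f^*)]-4\xi d(g)\big\}\le\frac{16\log(eK)}{\xi l}.$$
For every $g\in\cG$, the definition of $\hat g$ implies
$$\cE(\hat g)\le(P_l-P)[Y(\hat g-f^*)]-P_l[Y(g-f^*)].$$
Take conditional expectations, then the infimum over $g$, and then integrate over $\cG$:
$$\E\rho(\hat g)\le z\Gamma+4\xi\,\E d(\hat g)+\frac{16\log(eK)}{\xi l}.$$
The bound (\ref{dist}) is affine in $\cE(g)$, so $\E d(\hat g)\le m_*(2+(\E\rho(\hat g))_+/\Gamma)$. Choose $\xi=\delta a_*$. We have $m_*a_*=\Gamma$, and $1/a_*\le\Gamma/r$ by (\ref{size}). Rearranging gives the lemma. \qed

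\medskip\noindent{\bf Proof of Theorem \ref{adapt}.}
By (\ref{scale}), padding a dictionary of size $3\le M<M_0$ costs only an absolute factor, which is absorbed in $C$. So let $M\ge M_0$, with $M_0$ large enough that $\epsilon\le1/8$ and $\epsilon\log M\ge2$.

Let $r=(\log M)/(n_1+1)$ and $\Gamma=\Gamma_\psi(\Delta_\pi,r)$. Since $r_n\ge(1-3\epsilon)r$, inequality (\ref{scale}) shows that it is enough to prove
$$\E\rho(\hat f^{adp})\le(1+C\epsilon)\Gamma.$$
If $r\ge\log2$, then $\Gamma=1$ and $\E A(\hat f^{adp})=1-(\E Y)^2\le1$, so this holds. Assume now that $r<\log2$, and use the notation of Lemma \ref{opt} with $\Delta=\Delta_\pi$. Then $\epsilon n\ge1$, so $l\ge\epsilon n/2$ and
$$lr\ge\tfrac12\epsilon\log M,\qquad1\le Q\le M^3.$$

{\it The pilot sample.} Let $d_{jk}=P|f_j-f_k|/2$. The variables $Y(f_j-f_k)/2$ and $|f_j-f_k|/2$ have variance at most $d_{jk}$. By Chebyshev's inequality and a union bound, there is an event $\Omega$ of probability at least $1-1/M$ on which, for all pairs $(j,k)$, both empirical means on $D^{(2)}$ are within $\sqrt{\tau d_{jk}}$ of their expectations.

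Work on $\Omega$, and put $d_k=P|f_k-\check f|/2$. Using $\sqrt{\tau d_k}\le(\tau+d_k)/2$, we find for all $k$ that
$$d_k\le\hat d_k\le3d_k+2\tau,\qquad\big|(A_l-A)(f_k)-(A_l-A)(\check f)\big|\le2\sqrt{\tau\hat d_k}.$$
In particular, $f_o$ satisfies the constraint in the definition of $\hat m$. Hence $\hat d_o\le\hat m$ and
\begin{equation}\label{pilot}
\rho(\check f)\le2\sqrt{\tau\hat m}.
\end{equation}
If $k$ attains the maximum that defines $\hat m$, then $\rho(f_k)\le\rho(\check f)+4\sqrt{\tau\hat m}\le6\sqrt{\tau\hat m}$. By (\ref{dist}) and (\ref{size}),
$$\hat m\le3\big(d(f_k)+d(\check f)\big)+2\tau\le12m_*+24\sqrt{Qm_*\hat m}+2Qm_*.$$
Since $24\sqrt{Qm_*\hat m}\le\hat m/2+288Qm_*$, we conclude that $\hat m\le604Qm_*$ on $\Omega$.

{\it The best candidate.} Condition on $D^{(2)}$. There are three cases.

Suppose that $\Omega$ holds and $\hat m\le m_*/(4Q)$. Then (\ref{pilot}) and (\ref{size}) give $\rho(\check f)\le\sqrt{rm_*}\le\Gamma$.

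Suppose that $\Omega$ holds and $\hat m>m_*/(4Q)$. Then $J(a_*)=r/m_*$ lies in $[r/(4Q\hat m),\,604Qr/\hat m]$. So some $a\in\Lambda$ satisfies $J(a)<J(a_*)\le(1+\epsilon)J(a)$. Extend the definition of $g_{a,u}$ to real $u$. The aggregate (\ref{agg}) built on $D^{(1)}$ is
$$\hat g_{a,t_*}=\frac1{2\theta}\int_{-\theta}^\theta g_{a,u}\,du.$$
The regret is affine, and $u\mapsto\rho(g_{a,u})$ is right-continuous. Therefore $\inf_{u\in\mathbb{Q}}\rho(g_{a,u})\le\rho(\hat g_{a,t_*})$. By (\ref{robust}) with sample size $n_1$, the conditional expectation of the right side is at most $(1+\epsilon)\Gamma$.

Suppose finally that $\Omega$ fails. We use $\bar f$, which is independent of $D^{(2)}$. Apply Lemma \ref{chain} to $\cF$, with $K=M$, $z=0$, $\delta=1/8$ and $n_1$ observations. This gives $\E\rho(\bar f)\le C\Gamma$.

Together, the three cases yield
$$\E\inf_{g\in\cG}\rho(g)\le(1+\epsilon+C/M)\Gamma\le(1+C\epsilon)\Gamma.$$

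{\it Validation.} For each $a$, the functions $g_{a,u}$ form a chain. The number of chains in $\cG$ is thus at most
$$K=3+\frac{\log(4832Q^2)}{\log(1+\epsilon)}\le\frac{C\log M}\epsilon.$$
With $\delta=\epsilon$,
$$\frac{\log(eK)}{\delta lr}\le\frac{C\log\log M}{\epsilon^2\log M}=C\epsilon.$$
Lemma \ref{chain} gives $\E\rho(\hat g)\le(1+C\epsilon)\Gamma$.

Finally, $\hat g=\frac12\int_{-1}^1\sign(\hat g-u)\,du$, so that $\inf_{u\in\mathbb{Q}}\rho(\sign(\hat g-u))\le\rho(\hat g)$. These prediction rules form one chain. Lemma \ref{chain}, applied on $D^{(4)}$ with $K=1$ and $\delta=\epsilon$, gives $\E\rho(\hat f^{adp})\le(1+C\epsilon)\Gamma$. The statement for $R$ follows because $A=2R$ on prediction rules. \qed

\end{document}
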